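# The Bayes-Optimal Attention Temperature Is a Determinant, and It Must Be Set to Precision 1/d

Claude

*Autonomous unpublished manuscript*

## Abstract

Demir and Doğan showed that tuning the attention temperature improves in-context linear regression under distribution shift. In their linearized softmax, temperature acts as a gain, so it cannot undo a general change of input covariance. We ask whether some temperature makes *exact* softmax attention Bayes-optimal under every input shift, and we show that one does. A single frozen multi-head layer approximates the Bayes predictor to any accuracy when its temperature is the geometric mean of the eigenvalues of the regularized context covariance. Every smooth rule that reads the context inputs and achieves this is a function of the same determinant. We then perturb the temperature by a relative error $\delta$ and find the best attainable risk in closed form, for random covariances in high dimension $d$. It is the Bayes risk when $\delta\ll1/d$, the risk of the linearized model when $\delta\gg1/d$, and an explicit function of $d\delta$ in between.

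## 1. Introduction

Linear regression is a standard test of in-context learning (ICL) (Garg et al., 2022). One layer of linear attention solves it by storing the inverse input covariance in its weights, and fails when that covariance changes (Zhang et al., 2024a). The usual remedy is depth.

Demir and Doğan (2025) propose a lighter remedy: keep the weights and change the temperature $\tau$ that divides the attention scores. They derive the best $\tau$ for a first-order expansion of softmax. For exact softmax they suggest, as a heuristic, a ratio of the first two moments of the scores.

A covariance shift has $d(d+1)/2$ parameters and a temperature has one. In the linearized model, that parameter only rescales the estimated task vector. It is therefore natural to expect that temperature can repair changes of scale and little else.

**This work —** We show that this expectation is wrong for exact softmax. A multi-head layer can approximate the Bayes predictor divided by the square root of a determinant, and the temperature can supply the missing factor. We prove that no other statistic of the context inputs can replace the determinant, and we find how accurately it must be supplied.

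**Contributions —**

1. We give an explicit temperature $\tau_\star$ at which one frozen layer is arbitrarily close to Bayes-optimal, simultaneously for all input distributions with bounded moments (Theorem 4.1).
2. We prove that every smooth rule with this property is a function of $\tau_\star$. The moment ratio is not (Theorem 4.3).
3. We show that if the temperature is constant, or has relative error $\delta\gg1/d$, then no number of heads improves on the linearized model at leading order (Theorem 4.5).
4. We compute the optimal risk across the transition $\delta\asymp1/d$, with matching upper and lower bounds (Theorem 4.6).

**Notation —** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For vectors $a,b$, the exterior product $a\wedge b$ has entries $a_ib_j-a_jb_i$.

## 2. Related work

**Theory of in-context learning —** Optimal one-layer linear attention performs a step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2024). Deep Transformers can implement ridge regression (Bai et al., 2023). Gatmiry et al. (2024) and Bordelon et al. (2025) quantify the benefit of depth when covariances vary between prompts. Barnfield et al. (2026) reach Bayes-optimality under a random covariance as depth and context length diverge. Our positive result uses one layer at each finite context length, together with one scalar computed from the inputs.

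**Linear vs. softmax attention —** Trained multi-head softmax layers approximate a debiased gradient step (He et al., 2025). A fixed softmax head becomes linear on long Gaussian prompts (Boursier and Boyer, 2025). The closest lower bound to ours is due to Barnfield et al. (2026): in a latent factor model, no fixed softmax layer converges to the Bayes predictor as the context grows. Theorem 4.5 identifies the sharp leading-order risk, allows the heads and weights to depend on the context length, and covers adaptive temperatures.

**Attention temperature —** Demir and Doğan (2025) are the source of our question, our setting and our linear benchmark. Veličković et al. (2024) adapt the temperature to the entropy of the attention weights, and Zhang et al. (2024b) show that query-dependent temperatures add expressivity. We know of no earlier classification of Bayes-optimal temperature rules, or of the precision they require.

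**Techniques —** Appendix A follows the duality method of Cybenko (1989). The symmetry in Appendix B is the classical fact that plane waves satisfy John's (1938) equations. Integrating by parts against a smooth prior, as in Appendix D, is the idea behind the van Trees inequality (Gill and Levit, 1995).

## 3. Setting

### 3.1 In-context linear regression

A prompt has $n=l-1$ examples and a query $q=x_l\in\mathbb R^d$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_1^T,\dots,x_n^T$. The labels are

$$y_i=w^Tx_i+\epsilon_i,\qquad w\sim\mathcal N(0,I),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad\sigma>0,$$

where $w$, the $\epsilon_i$ and $(X,q)$ are independent. An *input shift* is any change in the law of $(X,q)$. Put $y=(y_1,\dots,y_n)^T$. The embedding $Z$ has columns $z_i=(x_i,y_i)$ for $i\le n$ and $z_l=(q,0)$.

### 3.2 Exact softmax attention

A *layer* is a finite sum of heads that share one temperature:

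$$\hat y(Z;\tau)=\sum_{h=1}^Hv_h^TZ\,\operatorname{softmax}\!\left(\frac{Z^T(M_hz_l+m_h)+\beta_h}{\tau}\right).\tag{1}$$

Here $M_h\in\mathbb R^{(d+1)\times(d+1)}$, $v_h,m_h\in\mathbb R^{d+1}$ and $\beta_h\in\mathbb R^l$. The biases $m_h,\beta_h$ arise when one-hot positions are appended to the tokens. There is no MLP. Demir and Doğan linearize the case $H=1$ without biases.

A *temperature rule* is a function $\tau_0(X)>0$. It sees neither the labels nor the query.

### 3.3 Generalization error and the Bayes predictor

Write

$$S=X^TX,\qquad R=(S+\sigma^2I)^{-1},\qquad\hat\Sigma=(S+\sigma^2I)/n.$$

For every input law, the posterior mean of $y_l$ is the ridge predictor $\hat y_B=y^TXRq$. If $\mathcal G_B$ denotes its error, then the error of any predictor is

$$\mathcal G:=\mathbb E(y_l-\hat y)^2=\mathcal G_B+\mathbb E(\hat y-\hat y_B)^2.$$

### 3.4 Random covariance shift and temperature errors

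The next two assumptions are used only for Theorems 4.5 and 4.6.

**Assumption 3.1 (Random covariance).** Given $\Sigma$, the inputs $x_1,\dots,x_l$ are i.i.d. $\mathcal N(0,\Sigma)$. The eigenbasis of $\Sigma$ is Haar distributed. Independently, its eigenvalues $\lambda_j$ are i.i.d. with a $C^1$ density $\pi$ that has compact support in $(0,\infty)$ and satisfies $\int(\pi')^2/\pi<\infty$. We write $\mu_k=\int\lambda^k\pi(\lambda)\,d\lambda$.

**Assumption 3.2 (Imprecise temperature).** The layer runs at $\tau=\tau_0(X)e^{\delta\zeta}$, where $\delta>0$ and $\zeta\sim\mathcal N(0,1)$ is independent of everything else. The rule $\tau_0$ is $C^1$ and bounded away from zero, and $J:=X^T\nabla_X\log\tau_0$ satisfies $\|J\|_*\le L$ for all $X$.

Our linear benchmark is

$$\hat y_{\rm lin}=\eta\,y^TXq,\qquad\eta=(n\mu_3/\mu_2+d\mu_1+\sigma^2)^{-1}.$$

Its error, computed in Appendix D, is

$$\mathcal G_{\rm lin}=\sigma^2+d\mu_1-\frac{d\mu_2^2}{\mu_3+\mu_2(d\mu_1+\sigma^2)/n}+O(1).\tag{2}$$

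This is the error in Theorems 4.2–4.3 of Demir and Doğan for isotropic weights at their optimal temperature, with $d\mu_k$ in place of $\operatorname{Tr}\Sigma^k$ and $n$ in place of $l$.

## 4. Theoretical results

### 4.1 A Bayes-optimal temperature

Define

$$\tau_\star(X)=(\det\hat\Sigma)^{1/d}.$$

**Theorem 4.1 (Determinant temperature).** Fix $n,d\ge1$ and $\sigma>0$, and let $p=n+d+3$. For every $\varepsilon>0$ there is a layer such that, for all prompts $Z$ and all $\tau>0$,

$$\left|\hat y(Z;\tau)-\Big(\frac{\tau}{\tau_\star(X)}\Big)^{d/2}\hat y_B\right|\le\varepsilon\,(1+|Z|+\tau+\tau^{-1})^p.$$

The same holds with $y^TXq$ as the target.

*Proof.* A head sees the inputs through one projection $X\xi$. Such projections suffice because

$$\det(I+S/\sigma^2)^{-1/2}\,\hat y_B=\mathbb E\big[(\xi^Tq)(\omega^Ty)\sin(\omega^TX\xi)\big]\tag{3}$$

for independent $\xi\sim\mathcal N(0,I_d)$ and $\omega\sim\mathcal N(0,\sigma^{-2}I_n)$. Appendix A proves (3) and shows that layers approximate $\tau^{d/2}$ times its right side. ∎

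**Corollary 4.2 (All input shifts at once).** For every $\varepsilon>0$ and $C_0<\infty$ there is one layer which, run at $\tau_\star(X)$, has $\mathcal G\le\mathcal G_B+\varepsilon$ under every input law with $\mathbb E(|X|+|q|)^{4p}\le C_0$.

*Proof.* We have $\sigma^2/n\le\tau_\star\le(\sigma^2+|X|^2)/n$. Hence the weight in Theorem 4.1 has a uniformly bounded second moment over these laws. ∎

The inputs may be anisotropic, non-centered, non-Gaussian and dependent. The query need not have the same law as the examples.

### 4.2 Uniqueness of the temperature rule

The determinant is forced even if we ask for Bayes-optimality under a single input law.

**Theorem 4.3 (Uniqueness).** Let $n,d\ge3$, and let $(X,q)$ have a positive continuous density and finite second moments. Let $\tau_0$ be a $C^2$ rule. If the infimum of $\mathcal G$ over layers run at $\tau_0(X)$ equals $\mathcal G_B$, then

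$$\tau_0=\varphi(\tau_\star)$$

for a function $\varphi$ that is not constant on any interval.

*Proof.* At fixed temperature, the weights that a layer places on the labels have zero curl. The Bayes weights have nonzero curl, and it determines the direction of $\nabla\tau_0$. See Appendices B and C. ∎

Substituting $\hat\Sigma$ into the moment ratio and the optimal temperature of Demir and Doğan, with isotropic weights, gives multiples of

$$\frac{\operatorname{Tr}\hat\Sigma^2}{\operatorname{Tr}\hat\Sigma}\qquad\text{and}\qquad\frac{\operatorname{Tr}\hat\Sigma^3}{\operatorname{Tr}\hat\Sigma^2}+\frac{\operatorname{Tr}\hat\Sigma+\sigma^2}{l}.\tag{4}$$

**Corollary 4.4.** In the setting of Theorem 4.3, both rules in (4) have $\inf\mathcal G>\mathcal G_B$.

*Proof.* The spectra $\frac{\sigma^2}{n}(t^2,1,1,\dots,1)$ and $\frac{\sigma^2}{n}(t,t,1,\dots,1)$ have the same determinant. As $t\to\infty$, each rule has order $t^2$ on the first and order $t$ on the second. ∎

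### 4.3 Effect of temperature errors

Assumption 3.2 holds for $\tau_\star$ with $L=2$, since then $J=\frac2dSR$. The function $\operatorname{Tr}\hat\Sigma^k$ has $\|J\|_*\le2k$, so the assumption holds for the rules (4) with $L=10$.

**Theorem 4.5 (Coarse temperatures).** Under Assumptions 3.1–3.2, for all $n,d,\sigma$, every layer satisfies

$$\mathcal G\ge\mathcal G_{\rm lin}-C\left(1+\frac{L^2}{d\delta^2}\right),$$

where $C$ depends only on $\pi$. At a constant temperature with no error, $\mathcal G\ge\mathcal G_{\rm lin}-C$.

*Proof.* We integrate by parts in the inputs, the eigenvalues and the eigenvectors. See Appendix D. ∎

Set

$$\Delta=\mathcal G_{\rm lin}-\mathcal G_B,\qquad B=\mathbb E\,\hat y_B^2.$$

Both are typically of order $d$. For example, if $n\ge2d$ and $\sigma$ is fixed, comparison with least squares gives $\mathcal G_B=O(1)$. Then $\Delta\ge d(\mu_1-\mu_2^2/\mu_3)-O(1)$, and the coefficient of $d$ is positive. So for $\delta\gg1/d$ and bounded $L$, a layer closes only a vanishing fraction of the gap $\Delta$. The next theorem gives that fraction for the determinant rule at every $\delta$.

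**Theorem 4.6 (Risk as a function of precision).** Under Assumptions 3.1–3.2 with $\tau_0=\tau_\star$, put $s=d\delta/2$ and

$$\mathcal E=\left(\frac1\Delta+\frac1{(e^{s^2}-1)B}\right)^{-1}.$$

Then

$$\mathcal G_B+\mathcal E-o(d)\ \le\ \inf_{\rm layers}\mathcal G\ \le\ \mathcal G_B+\mathcal E.$$

The upper bound holds for every $d$. The term $o(d)$ is uniform in $n$, $\sigma$ and $\delta$.

*Proof.* The upper bound mixes the two targets of Theorem 4.1. The lower bound expands an arbitrary layer in Hermite polynomials of $\zeta$ and shows that its coefficients are asymptotically geometric with ratio $s$. See Appendix E. ∎

### 4.4 Interpretation

- *Isotropic shift —* For inputs $\mathcal N(0,aI)$ and $n\to\infty$, we have $\tau_\star\to a$. This is the long-context rule of Demir and Doğan.
- *Anisotropic shift —* The moment ratio is at least the arithmetic mean of the eigenvalues of $\hat\Sigma$, while $\tau_\star$ is at most that mean. Making an isotropic covariance anisotropic at fixed trace moves the two rules in opposite directions.
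- *Information —* Given $X$, the labels carry $\frac d2\log(n\tau_\star/\sigma^2)$ nats of information about $w$. The temperature reports this quantity to the layer, and $s$ is the standard deviation of the report in nats.
- *Precision —* We have $\mathcal E=\Delta/2$ exactly when $\delta=\frac2d\sqrt{\log(1+\Delta/B)}$.

## 5. Conclusion

One scalar is enough to make a frozen softmax layer arbitrarily close to Bayes-optimal under input shift, and that scalar must encode a determinant. In high dimension the benefit requires relative precision $1/d$. At coarser precision, the error formula of the linearized theory is the leading-order optimum over all layers (1).

These results concern what a layer can represent. Theorem 4.1 uses the biases in (1), fixes the task prior and noise level, and gives no bound on the number of heads or the size of the weights. We make no claim about training and report no experiments. The lower bounds hold for layers of every size, with or without biases.

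## Appendix A. Proof of Theorem 4.1

Let $\mathcal W=(1+|Z|+\tau+\tau^{-1})^p$. Consider the continuous functions $f(Z,\tau)$ such that $f/\mathcal W$ vanishes at infinity, including as $\tau\to0$, with norm $\sup|f|/\mathcal W$. This space contains both targets, and the layers form a linear subspace of it.

By the Hahn–Banach and Riesz theorems, it suffices to prove the following. If a signed measure $\nu$ with $\int\mathcal W\,d|\nu|<\infty$ annihilates every head, then it annihilates both targets.

**Step 1: Fourier transform in the bias.** Take a head with $v=e_{d+1}$ and $\beta_l=0$, and regard $\beta$ as a vector in $\mathbb R^n$. Put $\theta=Mz_l+m$ and $g_i=(z_i-z_l)^T\theta$. The head equals

$$y^T\nabla\Phi\big((g+\beta)/\tau\big),\qquad\Phi(u)=\log\Big(1+\sum_{i\le n}e^{u_i}\Big).$$

Direct differentiation gives

$$\Big(\sum_i\partial_i\Big)\partial_1\cdots\partial_n\Phi=(-1)^{n-1}n!\,\psi,\qquad\psi(u)=\frac{e^{u_1+\dots+u_n}}{(1+\sum_ie^{u_i})^{n+1}}.$$

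The function $\psi$ is the product of all $n+1$ softmax weights. Hence $0<\psi(u)\le e^{-\max_i|u_i|}$, and $|\partial_i\psi|\le(n+1)\psi$.

Apply this differential operator in $\beta$ to the integral of the head against $\nu$. This is allowed because all derivatives of $\Phi$ are bounded and $|y|\tau^{-k}\le\mathcal W$ for $k\le n+1$. We obtain

$$\int\tau^{-n-1}y^T\nabla\psi\big((g+\beta)/\tau\big)\,d\nu=0.$$

Fix $\omega\in\mathbb R^n\setminus\{0\}$, multiply by $e^{-i\omega^T\beta}$ and integrate over $\beta$. With $\hat\psi(k)=\int\psi(u)e^{-ik^Tu}du$, Fubini's theorem gives

$$\int(\omega^Ty)\,\hat\psi(\tau\omega)\,e^{i\theta^T\rho}\,d\nu=0,\qquad\rho:=\sum_{i\le n}\omega_i(z_i-z_l).\tag{5}$$

**Step 2: separating temperatures.** For $a\ne0$, replace $(\omega,M,m)$ in (5) by $(a\omega,M/a,m/a)$. This leaves $\theta^T\rho$ unchanged. Let $\nu_1$ be the $\tau$-marginal of the complex measure $(\omega^Ty)e^{i\theta^T\rho}\nu$. Let $V=\omega^TU$, where $U$ has density proportional to $\psi$. Then

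$$\int\mathbb E\,e^{-ia\tau V}\,d\nu_1(\tau)=0\qquad\text{for all }a\ne0.$$

By continuity and Fourier uniqueness, the image of $\nu_1\otimes\operatorname{law}(V)$ under $(\tau,V)\mapsto\tau V$ is zero. Integrating $|\cdot|^{it}$ against it gives

$$\mathbb E|V|^{it}\int\tau^{it}\,d\nu_1=0\qquad(t\in\mathbb R).$$

The variable $V$ has a bounded density and exponential tails. So $\mathbb E|V|^{it}$ is analytic in $t$ near the real axis. It equals $1$ at $t=0$, so its zeros are isolated. By continuity, for all $t,m,M$,

$$\int(\omega^Ty)\,\tau^{it}\,e^{im^T\rho}\,e^{i\rho^TMz_l}\,d\nu=0.\tag{6}$$

**Step 3: separating queries.** Let $\tilde\nu$ be the image of $(\omega^Ty)\nu$ under $(\tau,\rho,q)$. The last coordinate of $\rho$ is $\omega^Ty$, so $|\tilde\nu|$ gives no mass to $\{\rho=0\}$. Disintegrate $\tilde\nu$ into signed measures $\tilde\nu_{\tau,\rho}(dq)$ over the $(\tau,\rho)$-marginal of $|\tilde\nu|$.

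Apply Fourier uniqueness in $(t,m)$ to (6). For almost every $(\tau,\rho)$ and all rational matrices $M$, we get $\int e^{i\rho^TMz_l}d\tilde\nu_{\tau,\rho}=0$. When $\rho\ne0$, the maps $q\mapsto\rho^TMz_l$ are dense among linear forms. Hence $\tilde\nu=0$.

Since $X^T\omega$ is a function of $(\rho,q)$, it follows that

$$\int(\omega^Ty)\,F(\tau,q,X^T\omega)\,d\nu=0\tag{7}$$

whenever the integral converges absolutely.

**Step 4: the targets.** Take $F=q^TX^T\omega$ and sum (7) over the coordinate vectors $\omega$. This shows that $\nu$ annihilates $y^TXq$.

To prove (3), average its right side over $\omega$ and then over $\xi$:

$$\sigma^{-2}\,\mathbb E_\xi\big[(y^TX\xi)(\xi^Tq)e^{-\xi^TS\xi/(2\sigma^2)}\big]=\det(I+S/\sigma^2)^{-1/2}\,y^TXRq.$$

This equals $(\sigma^2/n)^{d/2}\tau_\star^{-d/2}\hat y_B$.

Now take $F=\tau^{d/2}(\xi^Tq)\sin(\omega^TX\xi)$ in (7) and average over $(\xi,\omega)$. The integrand is bounded by $|\xi||\omega|\mathcal W$, so Fubini's theorem applies. Thus $\nu$ annihilates $(\tau/\tau_\star)^{d/2}\hat y_B$. ∎

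## Appendix B. Effective label weights

Call a smooth map $\alpha(X,q,\tau)\in\mathbb R^n$ *admissible* if $\alpha$ and $\nabla_X\alpha$ are bounded by a polynomial in $|X|,|q|,\tau,\tau^{-1}$ and, at fixed $\tau$,

$$\nabla_{x_j}\alpha_i=\nabla_{x_i}\alpha_j\qquad(i,j\le n).\tag{8}$$

Admissible maps form a linear space. Put $K=XX^T+\sigma^2I$ and $\alpha^\star=XRq$. For random vectors in $\mathbb R^n$, define $\langle\alpha,\alpha'\rangle=\mathbb E[\alpha^TK\alpha']$ and let $\|\cdot\|$ be the associated norm.

**Lemma B.1.** For any layer, the map $\alpha=\mathbb E_{w,\epsilon}[\nabla_y\hat y]$ is admissible. If $(X,q,\tau)$ is independent of the task and the noise, then $\mathcal G-\mathcal G_B\ge\|\alpha-\alpha^\star\|^2$.

*Proof.* A head is the derivative in $\theta$, along $v$, of

$$\tau\log\sum_{i\le l}e^{(z_i^T\theta+\beta_i)/\tau},$$

evaluated at $\theta=Mz_l+m$. Fix $w,q,\tau$. For $i\le n$ we have $z_i^T\theta=x_i^T\xi+\theta_{d+1}\epsilon_i$, where $\xi=\theta_{1:d}+\theta_{d+1}w$. Any smooth function $F$ of these $n$ scores satisfies

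$$\nabla_{x_j}\partial_{\epsilon_i}F=\theta_{d+1}\,\xi\,\partial_i\partial_jF,$$

which is symmetric in $i,j$. The symmetry survives differentiating in $\theta$, summing over heads and averaging over $(w,\epsilon)$. Since $\partial_{\epsilon_i}\hat y=\partial_{y_i}\hat y$, this proves (8). The growth bounds hold because softmax has bounded derivatives.

Given $(X,q,\tau)$, we have $y\sim\mathcal N(0,K)$, and Stein's lemma gives $\mathbb E[y\hat y]=K\alpha$. So $\alpha^Ty$ is the orthogonal projection of $\hat y$ onto linear forms in $y$. Since $\hat y_B=y^T\alpha^\star$, the inequality follows from Pythagoras' theorem. ∎

For $v\in\mathbb R^d$, let $\operatorname{curl}_v\alpha$ have entries $v^T(\nabla_{x_j}\alpha_i-\nabla_{x_i}\alpha_j)$. Differentiating $\alpha_i^\star=x_i^TRq$ gives

$$\nabla_{x_j}\alpha_i^\star=(\mathbf 1_{i=j}-x_i^TRx_j)Rq-\alpha_j^\star Rx_i.$$

The first term is symmetric in $i,j$. Therefore

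$$\operatorname{curl}_v\alpha^\star=Gq\wedge Gv,\qquad G:=XR=\tfrac d2\nabla_X\log\tau_\star.\tag{9}$$

By (9) and the product rule, $(\tau/\tau_\star)^{d/2}\alpha^\star$ is admissible. So is $\alpha^{\rm lin}:=\eta Xq$.

## Appendix C. Proof of Theorem 4.3

Take layers whose errors tend to $\mathcal G_B$, with effective weights $\alpha^{(k)}$. Put $a^{(k)}(X,q)=\alpha^{(k)}(X,q,\tau_0(X))$ and $N=\nabla_X\tau_0$. Since $K\succeq\sigma^2I$ and the input density is positive and continuous, Lemma B.1 gives $a^{(k)}\to\alpha^\star$ in $L^2_{\rm loc}$.

By (8) and the chain rule,

$$\operatorname{curl}_va^{(k)}=\partial_\tau\alpha^{(k)}\wedge Nv.\tag{10}$$

Hence $(\operatorname{curl}_va^{(k)})\wedge Nv=0$. This is a linear first-order equation with $C^1$ coefficients, so it passes to $L^2_{\rm loc}$ limits in the sense of distributions. By (9) and continuity,

$$Gq\wedge Gv\wedge Nv=0\qquad\text{for all }X,q,v.$$

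Fix $X$ of rank at least three, so that $G$ also has rank at least three. If $Gv$ and $Nv$ were independent, the range of $G$ would lie in their span, which is impossible. So $Nv=c(v)Gv$ whenever $Gv\ne0$.

If $Gv$ and $Gv'$ are independent, applying this to $v+v'$ gives $c(v)=c(v')$. If they are parallel, compare both with a third vector. Thus $c$ is constant, and $N=cG$.

Matrices of rank at least three are dense. So $\nabla\tau_0$ is a multiple of $\nabla\tau_\star$ at every $X\ne0$.

Along each ray from the origin, $\tau_\star$ increases from $\sigma^2/n$ to infinity with positive derivative. Each level set other than $\{0\}$ is therefore a smooth radial graph over the unit sphere, and is connected. It follows that $\tau_0$ is constant on each level set, that is, $\tau_0=\varphi(\tau_\star)$.

If $\varphi$ were constant on an interval, then $N=0$ on an open set. There (10) would give $\operatorname{curl}_v\alpha^\star=0$ for all $q$ and $v$, contradicting (9). ∎

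## Appendix D. Proof of Theorem 4.5

Since $|\operatorname{Tr}J|\le L$, the rule $\tau_0$ grows at most polynomially along rays. So $\tau$ and $1/\tau$ have all moments, which justifies the integrations by parts below.

Let $\alpha$ be admissible and put $u=X^T\alpha$. Then $\mathbb E|u|^2\le\|\alpha\|^2$. For a polynomial $\chi(\zeta)$, put $\chi^\dagger=\zeta\chi-\chi'$. For integers $a,b\ge0$ define

$$A_b(\chi)=\mathbb E[\chi\,u^T\Sigma^bq],\qquad Q_{a,b}(\chi)=\frac1d\,\mathbb E[\chi\,u^T\Sigma^a(S-n\Sigma)\Sigma^bq],$$

$$P_{a,b}(\chi)=\frac1{d\delta}\,\mathbb E\Big[\chi^\dagger u^T\big(\operatorname{Tr}(\Sigma^{a+1}J)I-\Sigma^{a+1}J^T\big)\Sigma^bq\Big].$$

We write $\simeq$ for equality up to $C\|\alpha\|$, where $C$ depends only on $\pi,a,b,\chi$.

**Lemma D.1.** With the argument $\chi$ throughout,

$$Q_{a,b}\simeq\mu_{a+1}A_b-P_{a,b},\tag{11}$$

$$\mu_{a+2}A_b-\mu_{b+2}A_a\simeq P_{a+1,b}-P_{a,b+1}.\tag{12}$$

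*Proof.* All coordinates are taken in the eigenbasis of $\Sigma$. Call a function $T(\Sigma,X,q)$ *small* if $\mathbb E[T^2|q|^2]\le Cd^2$. For small $T$, Cauchy–Schwarz gives

$$d^{-1}\mathbb E[\chi\,T\,u^T\Sigma^bq]\simeq0.$$

Constants are small. So are $\operatorname{Tr}\Sigma^k-d\mu_k$ and $q^T\Sigma^kq-d\mu_{k+1}$, which are sums of $d$ i.i.d. centered terms with bounded fourth moments.

*Step 1: inputs.* Let $D_{kj}=\sum_iX_{ik}\,\partial/\partial X_{ij}$, acting at fixed $\tau$. By (8), $\sum_iX_{ij}D_{kj}\alpha_i=\sum_iX_{ik}D_{jj}\alpha_i$. In terms of $u$, this reads

$$D_{kj}u_j=D_{jj}u_k+(1-\mathbf 1_{j=k})u_k.\tag{13}$$

Given $\Sigma$ and $q$, the density of $(X,\log\tau)$ is proportional to

$$\exp\Big(-\sum_j\frac{S_{jj}}{2\lambda_j}-\frac{\zeta^2}2\Big),\qquad\zeta=\frac{\log\tau-\log\tau_0(X)}\delta.$$

The field $D_{kj}$ has divergence $n\mathbf 1_{j=k}$, and $D_{kj}\zeta=-J_{kj}/\delta$. So for any coordinate $F$ of $u$, conditionally on $\Sigma$ and $q$,

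$$\mathbb E[\chi D_{kj}F]=\mathbb E\big[F\big(\chi\,(S_{jk}/\lambda_j-n\mathbf 1_{j=k})-\chi^\dagger J_{kj}/\delta\big)\big].$$

Apply this to both sides of (13), multiply by $\lambda_j^{a+1}\lambda_k^bq_k$ and sum over $j,k$. With $Y=\sum_j\lambda_j^{a+1}(S_{jj}/\lambda_j-n)$, we get

$$d\,(Q_{a,b}+P_{a,b})=\mathbb E\big[\chi\,(Y+\operatorname{Tr}\Sigma^{a+1})\,u^T\Sigma^bq\big]-A_{a+b+1}.\tag{14}$$

*Step 2: eigenvalues.* Given the eigenbasis, the joint density of $(\lambda,X,q)$ is proportional to

$$f=\prod_j\pi(\lambda_j)\lambda_j^{-(n+1)/2}\exp\Big(-\frac{S_{jj}+q_j^2}{2\lambda_j}\Big).$$

The vector $u$ depends only on $(X,q,\zeta)$. Multiply the identity $\int\partial_{\lambda_j}(2\lambda_j^{a+2}\lambda_k^bf)\,d\lambda_j=0$ by $\chi u_kq_k$, integrate over the other variables and sum over $j,k$. This gives

$$\mathbb E[\chi\,Y\,u^T\Sigma^bq]=-\mathbb E[\chi\,\Xi\,u^T\Sigma^bq]-2bA_{a+b+1},$$

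where

$$\Xi=\sum_j\frac{2(\lambda^{a+2}\pi)'(\lambda_j)}{\pi(\lambda_j)}+\big(q^T\Sigma^aq-\operatorname{Tr}\Sigma^{a+1}\big).$$

By Assumption 3.1, the first sum has i.i.d. centered terms of finite variance. It is small because $\mathbb E[|q|^2\mid\Sigma]\le Cd$. So $\Xi$ is small, and (14) yields (11).

*Step 3: eigenvectors.* For $j\ne k$, rotate two eigenvectors by $\dot o_k=o_j$ and $\dot o_j=-o_k$, keeping $\lambda,X,q,\zeta$ fixed. Then

$$\dot q_k=q_j,\qquad\dot u_j=-u_k,\qquad\dot f/f=(S_{jk}+q_jq_k)(\lambda_j^{-1}-\lambda_k^{-1}).$$

Haar measure is invariant, so the derivative of $u_jq_kf$ integrates to zero:

$$\mathbb E\Big[\chi\,\lambda_j^{a+1}\lambda_k^{b+1}\Big(u_jq_j-u_kq_k+u_jq_k(S_{jk}+q_jq_k)(\lambda_j^{-1}-\lambda_k^{-1})\Big)\Big]=0.$$

This is trivially true for $j=k$ as well. Sum over $j,k$, divide by $d$ and discard small terms:

$$\mu_{b+1}A_{a+1}-\mu_{a+1}A_{b+1}+Q_{a,b+1}-Q_{a+1,b}+\mu_{b+2}A_a-\mu_{b+1}A_{a+1}\simeq0.$$

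Substituting (11) for the two $Q$ terms gives (12). ∎

**The linear benchmark.** Since $KX=X(S+\sigma^2I)$,

$$\langle\alpha,\chi\alpha^\star\rangle=A_0(\chi),\qquad\langle\alpha,\alpha^{\rm lin}\rangle=\eta\,\mathbb E[u^T(S+\sigma^2I)q].$$

We have $\mathbb E[S^2\mid\Sigma]=n(n+1)\Sigma^2+n\operatorname{Tr}(\Sigma)\Sigma$ and $\eta(n+d)=O(1)$. Hence $\langle\alpha^{\rm lin},\alpha^\star\rangle=\eta nd\mu_2$, and

$$\|\alpha^{\rm lin}\|^2=\eta^2nd\big((n+2)\mu_3+(d-1)\mu_1\mu_2+\sigma^2\mu_2\big)=\eta nd\mu_2+O(1).$$

Together with $\mathbb Ey_l^2=\sigma^2+d\mu_1$, this proves (2). For $r:=\alpha^\star-\alpha^{\rm lin}$ it also gives

$$\|r\|^2=\Delta,\qquad\langle\alpha^\star,r\rangle=\Delta+O(1),\qquad\Delta-O(1)\le B\le d\mu_1.\tag{15}$$

**The lower bound.** Take $\chi=1$. Then

$$\langle\alpha,r\rangle=A_0-\eta\,(nA_1+dQ_{0,0}+\sigma^2A_0).$$

Eliminate $Q_{0,0}$ by (11), and eliminate $A_1$ by (12) with $(a,b)=(0,1)$. The terms in $A_0$ cancel by the choice of $\eta$, leaving

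$$\langle\alpha,r\rangle\simeq\eta d\,P_{0,0}(1)+\frac{\eta n}{\mu_2}\big(P_{0,2}(1)-P_{1,1}(1)\big).\tag{16}$$

Cauchy–Schwarz gives $|P_{a,b}(1)|\le CL\|\alpha\|/(\delta\sqrt d)$. So every admissible $\alpha$ satisfies

$$|\langle\alpha,r\rangle|\le C_1\|\alpha\|,\qquad C_1=C\Big(1+\frac L{\delta\sqrt d}\Big).$$

Now let $\alpha$ be the effective weights of a layer, and apply this bound to $\alpha'=\alpha-\alpha^{\rm lin}$. By Lemma B.1,

$$\mathcal G-\mathcal G_B\ge\|\alpha'-r\|^2\ge\Delta-2C_1\|\alpha'\|+\|\alpha'\|^2\ge\Delta-C_1^2.$$

At a constant temperature, the same proof applies with $\chi=1$, no variable $\zeta$, and $P_{a,b}=0$. ∎

## Appendix E. Proof of Theorem 4.6

**Upper bound.** Let $W=e^{s\zeta-s^2/2}=e^{-s^2/2}(\tau/\tau_\star)^{d/2}$. It is independent of the prompt, with mean $1$ and variance $e^{s^2}-1$. By Theorem 4.1, layers approximate $tW\hat y_B+(1-t)\hat y_{\rm lin}$ in $L^2$ for every real $t$. The error of this predictor exceeds $\mathcal G_B$ by

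$$t^2(e^{s^2}-1)B+(1-t)^2\Delta.\tag{17}$$

The minimum of (17) over $t$ is $\mathcal E$.

**A concentration estimate.** Let $F=\operatorname{Tr}(\Sigma^{a+1}SR)$ and $\gamma_a=\mathbb EF/d$, so that $B=d\gamma_0$. Let $c_j$ be the columns of $X$ in the eigenbasis. The pairs $(\lambda_j,c_j)$ are i.i.d., and

$$F=\operatorname{Tr}(\Gamma K^{-1}),\qquad\Gamma=\sum_j\lambda_j^{a+1}c_jc_j^T,\qquad K=\sigma^2I+\sum_jc_jc_j^T.$$

Let $F_j,\Gamma_j,K_j$ be the same quantities with pair $j$ omitted. Then

$$F-F_j=\lambda_j^{a+1}c_j^TK^{-1}c_j-\operatorname{Tr}\big(\Gamma_j(K_j^{-1}-K^{-1})\big).$$

Both terms lie in $[0,C]$, because $0\preceq\Gamma_j\preceq CK_j$ and $\operatorname{Tr}(K_j(K_j^{-1}-K^{-1}))=c_j^TK^{-1}c_j\le1$. The Efron–Stein inequality, $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$, gives $\operatorname{Var}F\le Cd$. So $F-d\gamma_a$ is small in the sense of Appendix D. Since $J=\frac2dSR$,

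$$s\,P_{a,b}(\chi)\simeq\gamma_aA_b(\chi^\dagger).\tag{18}$$

By symmetry, $\gamma_a=\mathbb E[\lambda_1^{a+1}(SR)_{11}]$, and $0\le(SR)_{11}\le1$. So the $\gamma_a$ are the moments of a measure of mass $\gamma_0$ whose density is at most $\sup_\lambda\lambda\pi(\lambda)$. A probability density bounded by $C$ has variance at least $1/(12C^2)$. Hence, for some $c_\pi>0$,

$$\gamma_0\gamma_2-\gamma_1^2\ge c_\pi\gamma_0^4.\tag{19}$$

**Passing to a limit.** Suppose the lower bound fails. Then there are $c>0$ and a sequence of parameters and layers, with $d\to\infty$, such that $\mathcal G-\mathcal G_B\le\mathcal E-cd$. Along this sequence:

- $\Delta\ge\mathcal E\ge cd$, so $\gamma_0$ is bounded away from zero by (15).
- $s$ is bounded away from zero, since $\mathcal E\le(e^{s^2}-1)d\mu_1$.
- $s$ is bounded above, since Theorem 4.5 gives $\mathcal G-\mathcal G_B\ge\Delta-C(1+d/s^2)$.
- The effective weights satisfy $\|\alpha\|^2=O(d)$, by Lemma B.1 and (15).

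Let $h_k$ be the monic Hermite polynomials. They satisfy $h_k^\dagger=h_{k+1}$, $\mathbb Eh_k^2=k!$ and $\mathbb E[Wh_k]=s^k$.

Pass to a subsequence along which $s$, $\eta n$, $\eta d$ and all $\gamma_a$ converge, and keep the symbols $s$ and $\gamma_a$ for the limits. By a diagonal argument, we may also assume that $\Delta/d\to\bar\Delta>0$ and $A_b(h_k)/d\to m_{b,k}$ for all $b,k$.

The errors in $\simeq$ are $O(\sqrt d)$. So (12) and (18) give, for $k\ge0$,

$$s\,(\mu_{a+2}m_{b,k}-\mu_{b+2}m_{a,k})=\gamma_{a+1}m_{b,k+1}-\gamma_am_{b+1,k+1}.\tag{20}$$

**Solving the recursion.** Take $a=b=0$ and then $a=b=1$ in (20). The left side vanishes, so there are numbers $t_k$ with

$$m_{b,k}=t_k\gamma_b\qquad(b=0,1,2,\ k\ge1).$$

The case $(a,b)=(0,1)$ then reads

$$s\,(\mu_2\gamma_1-\mu_3\gamma_0)\,t_k=(\gamma_1^2-\gamma_0\gamma_2)\,t_{k+1}\qquad(k\ge1).$$

By (19), $t_{k+1}=\kappa t_k$ for a constant $\kappa$ that does not depend on $\alpha$. Likewise, (16) and (18) give $\langle\alpha,r\rangle/d\to\kappa't_1$, where $\kappa'$ does not depend on $\alpha$.

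These two relations hold for every admissible sequence with $\|\alpha\|^2=O(d)$ whose limits $m_{b,k}$ exist. We identify the constants by testing on $W\alpha^\star$, which is admissible by Appendix B. For this choice $A_b(h_k)=s^kd\gamma_b$, so $t_k=s^k$. By (15), $\langle W\alpha^\star,r\rangle/d\to\bar\Delta$. Hence $\kappa=s$ and $\kappa'=\bar\Delta/s$.

Return to the original layers and put $t=t_1/s$. We have shown that

$$\frac{\langle\alpha-\alpha^\star,r\rangle}d\to(t-1)\bar\Delta,\qquad\frac{\langle\alpha-\alpha^\star,h_k\alpha^\star\rangle}d\to t\,s^k\gamma_0\quad(k\ge1).$$

**Conclusion.** Since $\zeta$ is independent of the inputs, the vectors $r,h_1\alpha^\star,h_2\alpha^\star,\dots$ are orthogonal. Their squared norms are $\Delta$ and $k!\,B$. Lemma B.1, Bessel's inequality and Fatou's lemma give

$$\liminf\frac{\mathcal G-\mathcal G_B}d\ge(1-t)^2\bar\Delta+t^2\gamma_0\sum_{k\ge1}\frac{s^{2k}}{k!}.$$

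The right side is the limit of (17) divided by $d$, so it is at least $\lim\mathcal E/d$. This contradicts the choice of the sequence. ∎
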